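# Trek Separators and the Minimax Regret of Causal Bandits with Arbitrarily Many Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observed d-separator with $|\mathcal Z|$ values and known marginals gives regret $\tilde O(\sqrt{|\mathcal Z|T})$, however many actions there are. We find the best guarantee of this kind for every causal diagram with finite observed alphabets and arbitrary hidden confounders. With $K$ actions and known marginals, the minimax regret is of order
$$\sqrt{T\min\{K,\;w\log K,\;\tau\}}.$$
Here $w$ is the size of a smallest directed cut, and $\tau$ is defined by *trek separation*. The size of the smallest d-separator can be an arbitrarily high power of $\tau$. If the marginals are unknown but the actions are known decision rules, the same formula holds with a maximum over the districts of the diagram.

The results are worst-case over action sets of size $K$. The bounds match once $T$ exceeds a polynomial in the alphabet sizes, up to a constant depending on the diagram and logarithms of the alphabet sizes and the horizon. No logarithm of $K$ is hidden.

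## 1. Motivation

Causal structure is most useful when there are too many actions to try. Treatment rules are an example: their number is exponential in the number of covariate values, so even a factor $\log K$ in the regret is expensive.

Bilodeau, Wang and Roy (2022) showed that any observed d-separator removes the dependence on $K$, for hard and soft interventions alike. They then studied the cost of assuming one wrongly. A prior question remains: **how much is the causal assumption worth when it is right?**

*Is the smallest d-separator not the answer?* Conditioning on a collider opens paths, and a d-separator must grow to close them. Each added variable multiplies the number of conditional means to be learned. But the player only needs to compare actions, and the actions may have little control over those variables.

We show that two things matter: how many configurations the actions can send towards the reward, and how much randomness *one* intervened variable can share with the reward. Trek separation measures both at once.

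## 2. What is the game?

**Post-action contexts.** In each of $T$ rounds, the player picks an action $a$ from a set $\mathcal A$ of size $K\ge2$. It observes a context $Z$ and a reward $Y\in\{0,1\}$, drawn afresh from $\nu_a$. With $\mu_a=\mathbb E_{\nu_a}Y$, the regret is $T\max_a\mu_a-\mathbb E\sum_{t\le T}Y_t$. The environment is *conditionally benign* for a subvector $S$ of $Z$ if $\nu_a(Y\mid S)$ does not depend on $a$.

**Diagrams.** A diagram $G$ is a directed acyclic graph with three kinds of vertices:

- a root $A$, which holds the action;
- a set $\mathsf V$ of $m$ observed vertices, namely the coordinates of $Z$ and the childless vertex $Y$;
- hidden *noise roots*, including a private one for each observed vertex.

A *model* gives the noise roots independent, arbitrary laws and makes each observed vertex a function of its parents. Vertex $v$ takes $n_v\ge2$ values. Write $n(R)=\prod_{v\in R}n_v$ and $N=n(\mathsf V)$.

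We assume that every vertex, including $A$, is an ancestor of $Y$. Other observed vertices can be ignored in the upper bounds and held constant in the lower bounds.

The children of $A$ are the *targets*. Join two observed vertices if they share a noise parent. The resulting components are the *districts*, and $D_Y$ is the district of $Y$.

**What the player knows.** We consider two settings.

1. *Known marginals.* The player receives $G$, $T$ and $(\nu_a(Z))_{a\in\mathcal A}$.
2. *Known rules.* Each target has only private noise, and $Y$ is not a target. The player receives $G$, $T$ and, for each action, the conditional law of every target given its observed parents. It is not given the marginals.

Let $R^{\rm marg}(K,T)$ and $R^{\rm rule}(K,T)$ be the minimax regrets over all models for $G$ with $K$ actions.

Throughout, $c$ is a positive constant that depends only on $G$ and may change between appearances. It does not depend on the alphabet sizes, $K$ or $T$.

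## 3. Overview of results

- We determine both minimax regrets for every diagram and every $K$, for polynomially large $T$, up to $c$ and logarithms of $NT$.
- With known marginals, sublinear regret uniformly in $K$ is possible exactly when an observed d-separator exists. The rate is then set by trek separators.
- With known marginals, the algorithm needs only a d-separator and its marginals. It benefits from the rest of the diagram without being told what that is.

The constant $c$ can grow quickly with the diagram, so the results concern a fixed diagram with large alphabets. We make no claim of computational efficiency.

## 4. What was already known?

Without structure, the minimax regret is $\Theta(\min\{T,\sqrt{KT}\})$, already for Bernoulli rewards (Auer et al., 2002; Audibert and Bubeck, 2009).

With known marginals, Lu et al. (2020) obtain $\tilde O(\sqrt{|\mathcal Z|T})$ when $Z$ consists of the parents of $Y$. Bilodeau et al. (2022) extend this to conditionally benign environments. Drazkowski et al. (2026) obtain $O(\sqrt{\min\{K,|\mathcal Z|\}T})$.

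Liu, Attias and Roy (2024) replace $|\mathcal Z|$ by the rank of the marginals, up to logarithms. They also find the Pareto frontier against arbitrary environments, and show that some knowledge of the marginals is needed for any minimax gain.

A second line of work pays $\log K$. McMahan and Streeter (2009) obtain regret of order $\sqrt{T\log K\sum_z\max_a\nu_a(z)}$, and Eldowa et al. (2024) sharpen the sum to a $\chi^2$-capacity. The middle term of our formula is a graphical form of their bound.

For decision rules with unknown mechanisms, Zhang and Bareinboim (2020, 2022) give upper bounds in terms of the sizes of conditional probability tables.

Trek separation is due to Sullivant, Talaska and Draisma (2010), who used it to describe ranks of covariance submatrices in Gaussian models. Finkelstein et al. (2021) bound dependence in hidden-variable models through the entropy of bottlenecks. We know of no earlier use of trek separation to characterize regret.

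## 5. Which separator should we count?

Fix a district $D$ that contains no target. A *path to $D$* means a directed path that stops at its first vertex in $D$.

**Definition.** A *trek* from a target $C$ to $D$ consists of a root (either $A$ or a noise root), a directed *left path* from that root to $C$, and a *right path* from that root to $D$.

A pair $L\subseteq\mathsf V$, $R\subseteq\mathsf V\setminus D$ *separates* $C$ from $D$ if every trek has an interior vertex of its left path in $L$ or an interior vertex of its right path in $R$. Set
$$\tau_D=\max_{C\text{ a target}}\ \min\{n(L)\,n(R):(L,R)\text{ separates }C\text{ from }D\}.$$
Let $w_D$ be the least $n(R)$ over sets $R\subseteq\mathsf V\setminus D$ that meet every path from $A$ to $D$. Define
$$d_D=\min\{K,\ w_D\log_2K,\ \tau_D\},\qquad T_D=d_D\,\tau_D^{2(|D|-1)}.$$
For a district that contains a target, set $d_D=T_D=K$.

The edge $A\to C$ is a left path with no interior vertex, so $w_D\le\tau_D$. No root is a parent of both $C$ and a vertex of $D$, so $\tau_D\le N^2$. Both quantities are minimum vertex cuts with weights $\log n_v$, and can be computed by maximum flow.

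**Comparison with d-separation.** In the table, all context variables take $n$ values and $D=D_Y$.

| Diagram | Smallest d-separator | $w_D$ | $\tau_D$ |
|---|---|---|---|
| $A\to Z\to Y$ | $n$ | $n$ | $n$ |
| $A\to C_i\to Y$ and $C_i\leftarrow W_i\to Y$, for $i\le k$ | $n^{2k}$ | $n^k$ | $n^{k+1}$ |
| $A\to C\to Y\leftarrow X$ and $C\leftarrow W_i\to X\leftarrow V_i\to Y$, for $i\le k$ | $n^{k+1}$ | $n$ | $n^2$ |

In the last row, take all $n^{n^k}$ deterministic rules for $C$ as actions. The d-separator bound and the $w\log K$ bound both give about $\sqrt{n^{k+1}T}$. Theorem 2 gives about $n\sqrt T$ for every fixed $k$.

## 6. Lower and upper bounds

**Theorem 1 (lower bounds).**

(a) If $T\ge T_{D_Y}$, then $R^{\rm marg}(K,T)\ge\sqrt{d_{D_Y}T}\,/\,(c\log^3N)$.

(b) If $D$ contains no target and $T\ge T_D$, then $R^{\rm rule}(K,T)\ge\sqrt{d_DT}\,/\,(c\log^3N)$.

**Theorem 2 (upper bounds).** For all $K$ and $T$:

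(a) $R^{\rm marg}(K,T)\le c\sqrt{d_{D_Y}T\log(NT)}$.

(b) With $d_*$ the largest $d_D$ over districts containing no target,
$$R^{\rm rule}(K,T)\le c\sqrt{d_*T\log(NT)}+cN^4\log^2(NT).$$

The two bounds on $R^{\rm rule}$ match when $T\ge N^{5m}$, whatever $K$ is.

If $D_Y=\{Y\}$, the rate of $R^{\rm marg}$ is $\min\{T,\sqrt{d_{D_Y}T}\}$ at *every* $T\ge2$, up to the same factors. For $T<d_{D_Y}$, decrease $K$ until $T/2\le d_{D_Y}\le T$, apply Theorem 1(a), and duplicate actions.

**Corollary 3.** We have $\sup_KR^{\rm marg}(K,T)=o(T)$ if and only if some set of context variables d-separates $A$ from $Y$. In that case, with $\tau=\tau_{D_Y}$ and $T\ge\tau^{2|D_Y|-1}$,
$$\frac{\sqrt{\tau T}}{c\log^3N}\le\sup_KR^{\rm marg}(K,T)\le c\sqrt{\tau T\log(NT)}.$$

## 7. How can a player use a trek separator?

We write every marginal as the average of a random marginal. The randomness is chosen so that each draw leaves few distinguishable actions, while the variance of importance weighting stays small.

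### 7.1 Three standard tools

The first two follow the policy elimination method of Dudík et al. (2011).

**Lemma 4 (elimination).** Suppose that, for every $U\subseteq\mathcal A$ and $k=2,4,8,\dots\le T$, a routine plays $k$ actions from $U$ and estimates all $\mu_a$, $a\in U$. Suppose that with probability at least $1-1/T$ its errors are at most $\varepsilon(k)=\sqrt{\alpha/k}+\beta/k$, where $\alpha\ge1$. Then regret $O(\sqrt{\alpha T}+\beta\log2T)$ is achievable.

*Proof.* Run the routine with $k=2,4,\dots$. After each phase, discard the actions whose estimate is more than $2\varepsilon(k)$ below the largest. Unless a phase fails, an optimal action survives and all survivors have gap at most $4\varepsilon(k)$. The regret is at most $2+\sum_{k\le T}8k\,\varepsilon(k)+\log_2T$, where $k$ runs over the phase lengths. ∎

For a distribution $p$ on actions and functions $f_a$, write $f_p=\sum_ap(a)f_a$.

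**Lemma 5 (design).** Let $(f_a)_{a\in U}$ be nonnegative functions on a finite set. Let $\rho\ge0$ be positive on the union of their supports. Then some $p$ on $U$ has $f_p>0$ on that union and
$$\sum_s\rho(s)\frac{f_a(s)}{f_p(s)}\le\sum_s\rho(s)\qquad\text{for all }a\in U,$$
where $0/0=0$.

*Proof.* Maximize $\sum_s\rho(s)\log f_p(s)$, with the sum taken over that union. At a maximizer, the derivative towards each $a$ is nonpositive. ∎

For the third tool, consider an acyclic network over a finite field $\mathbb F$. Each non-source node holds a linear combination of its parents, with one coefficient per edge. A minor of the source-to-node transfer matrix is *linked* if its sources can be joined to its nodes by disjoint paths.

**Lemma 6 (linear networks).** If $|\mathbb F|>k$, then any $k$ linked minors can be made nonzero simultaneously.

*Proof.* By Lindström's (1973) lemma, a minor is a signed sum, over systems of disjoint paths, of products of edge coefficients. It therefore has degree at most one in each coefficient. A linked minor equals $\pm1$ when the coefficients are one on the linking paths and zero elsewhere. The product of the $k$ minors is thus a nonzero polynomial of degree less than $|\mathbb F|$ in each variable, so it is nonzero somewhere. ∎

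This is the algebraic argument behind multicast network coding (Ahlswede et al., 2000; Koetter and Médard, 2003).

### 7.2 Random covers

**Definition.** Let $(q_a)_{a\in\mathcal A}$ be distributions on a finite set $\mathcal S$. An *$(H,\Lambda)$-cover* is a random family of distributions $(q_a^\omega)_{a\in\mathcal A}$, together with fixed weights $\rho\ge0$, such that:

1. $\mathbb E_\omega q_a^\omega=q_a$ for every $a$;
2. for every $\omega$, the family has at most $e^H$ distinct members;
3. $\mathbb E_\omega[q_a^\omega(s)^2]\le\rho(s)q_a(s)$ for all $a,s$, and $\sum_s\rho(s)\le\Lambda$.

Jensen's inequality gives $\rho\ge q_a$, so $\Lambda\ge1$.

**Theorem 7.** Suppose the environment is conditionally benign for $S$, and the known marginals $q_a=\nu_a(S)$ have an $(H,\Lambda)$-cover. Then regret $O\big(\sqrt{\Lambda(H+\log2T)\,T}\big)$ is achievable, with an absolute constant.

The two earlier kinds of bound are extreme cases, up to logarithms of $|\mathcal S|T$:

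- A point mass at a draw from $q_a$ gives $H=\log|\mathcal S|$ and $\Lambda=|\mathcal S|$.
- The choice $q_a^\omega=q_a$ gives $H=\log K$ and $\Lambda=\sum_s\max_aq_a(s)$.

A cover depends only on the marginals, so the player can choose a nearly optimal one without a diagram.

*Proof.* We supply the routine for Lemma 4. Given $U$, take $p$ from Lemma 5 for $(q_a)_{a\in U}$ and $\rho$, and draw $k$ actions independently from $p$.

Let $\theta(s)=\mathbb E[Y\mid S=s]$. For almost every $\omega$ and all $a\in U$, the variable $Yq_a^\omega(S)/q_p(S)$ has mean $\mu_a^\omega=\sum_sq_a^\omega(s)\theta(s)$. Its second moment is at most $v_a^\omega=\sum_sq_a^\omega(s)^2/q_p(s)$. By the definition of a cover and the choice of $p$,
$$\mathbb E_\omega\mu_a^\omega=\mu_a,\qquad\mathbb E_\omega v_a^\omega\le\Lambda.$$

Put $B=\lceil8(H+2\log2T)\rceil$. If $k<B$, return zero for every action. Otherwise form $B$ blocks of size $\lfloor k/B\rfloor$. Let $\hat\mu_a^\omega$ be the median of the block means of this variable, clipped to $[0,1]$. Return $\hat\mu_a=\mathbb E_\omega\hat\mu_a^\omega$.

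By Chebyshev's inequality, a block mean errs by more than $\sqrt{8v_a^\omega B/k}$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-B/8}$. Call $\omega$ *bad* if this happens for some $a\in U$.

There are at most $e^H$ distinct estimators for each $\omega$, so each $\omega$ is bad with probability at most $T^{-2}$. By Markov's inequality, with probability at least $1-1/T$ the bad $\omega$ have measure at most $1/T$. On that event, for all $a\in U$,
$$|\hat\mu_a-\mu_a|\le\mathbb E_\omega\sqrt{8v_a^\omega B/k}+1/T\le4\sqrt{\Lambda B/k}.$$
The final bound also holds when $k<B$. Apply Lemma 4. ∎

### 7.3 From trek separators to covers

We first recall the factorization of Tian and Pearl (2002). Order $\mathsf V$ topologically, with $Y$ last. For $E\subseteq\mathsf V$, let $Q_a[E](x)$ be the probability that every equation in $E$ outputs $x_v$ when its observed parents are set according to $x$. Independence of the noise gives $\nu_a=\prod_DQ_a[D]$.

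For $v\in D$, put $\kappa_v=Q_a[D_{\le v}]/Q_a[D_{<v}]$, taking the uniform law when the denominator vanishes. These are probability kernels, and
$$Q_a[D]=\prod_{v\in D}\kappa_v,\qquad\nu_a=\prod_{v\in\mathsf V}\kappa_v.\tag{1}$$

Let $\bar D$ consist of $D$ and its observed parents. Let $S_v$ be the vector of variables in $\bar D$ that precede $v$. If $D$ contains no target, then $\kappa_v$ is a kernel $\kappa_v(\cdot\mid S_v)$ that does not depend on $a$. In particular, if $D_Y$ contains no target, the environment is conditionally benign for $S_Y$.

For the rest of this subsection, fix a district $D$ with no target, and write $w=w_D$ and $\tau=\tau_D$. Let $\mathcal U$ be the set of noise roots with no child in $D$. For $J\subseteq\mathcal U$, let $w(J)$ be the least $n(R)$ over $R\subseteq\mathsf V\setminus D$ meeting every path from $\{A\}\cup J$ to $D$. Thus $w(\emptyset)=w$.

We will replace the noise in $\mathcal U$ by a finite sample, in the spirit of Maurey's empirical method (Pisier, 1981). Each group $J$ of roots should take about $w(J)/w$ values: fewer would inflate the variance, and more would leave too many distinguishable actions. The next lemma meets all these requirements at once. It rests on the linear representability of gammoids (Lindström, 1973).

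**Lemma 8 (sampling pattern).** There are a finite set $I$ and maps $(\lambda_u)_{u\in\mathcal U}$ on $I$ with the following property. For every $J\subseteq\mathcal U$ and uniform $i\in I$, the tuple $\lambda_J(i)=(\lambda_u(i))_{u\in J}$ is uniform on its range, and
$$\frac{w(J)}{c\,w}\le|\lambda_J(I)|\le\frac{c\,w(J)}{w}.$$

*Proof.* Take a field $\mathbb F$ of size $2^{|\mathcal U|+1}$, and put $b_v=\lceil\log_{|\mathbb F|}n_v\rceil$. Let $\phi(J)$ be the least $\sum_{v\in R}b_v$ over the sets $R$ that define $w(J)$. Then
$$w(J)\le|\mathbb F|^{\phi(J)}\le|\mathbb F|^m\,w(J).$$

Delete $D$ and its noise parents. Replace each remaining observed vertex $v$ by $b_v$ nodes, and each root by $\sum_vb_v$ source nodes. For each edge, join every copy of its tail to every copy of its head. Let $P$ be the set of copies of vertices in $\bar D\setminus D$.

Given edge coefficients, let $V_u\subseteq\mathbb F^P$ be the span of the transfer vectors of the copies of root $u$. The transfer from $\{A\}\cup J$ to $P$ factors through every cut, so its rank is at most $\phi(J)$. By max-flow min-cut, it has a linked minor of order $\phi(J)$. Lemma 6 therefore gives coefficients with
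$$\dim\Big(V_A+\sum_{u\in J}V_u\Big)=\phi(J)\qquad\text{for all }J\subseteq\mathcal U.$$

Let $I$ be the space of linear functionals on $\mathbb F^P$ that vanish on $V_A$. Let $\lambda_u(i)$ be the restriction of $i$ to $V_u$. Then $\lambda_J$ is a linear map of rank $\phi(J)-\phi(\emptyset)$. ∎

Now fix a model. For each $u\in\mathcal U$ and each value of $\lambda_u$, draw an independent copy of the noise at $u$. Call this collection $\omega$. Each $i\in I$ selects a noise vector $\xi^i$, whose $u$-coordinate is the copy labelled $\lambda_u(i)$. Each $\xi^i$ has the original joint law.

Let $Q_a^\omega(x)$ be the fraction of $i\in I$ for which all equations outside $D$ hold at $x$, under action $a$ and noise $\xi^i$. Then
$$\mathbb E_\omega Q_a^\omega=Q_a[\mathsf V\setminus D].\tag{2}$$
The distribution $\nu_a^\omega=Q[D]\,Q_a^\omega$ describes the model that uses $\xi^i$, for uniform $i$, and leaves the noise of $D$ unchanged.

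**Proposition 9.**

(a) For every $\omega$, there are at most $\exp(c(\tau/w)\log N)$ distinct functions $Q_a^\omega$.

(b) For every subvector $S$ of $\bar D$, the laws $\nu_a^\omega(S)$ form a $\big(c(\tau/w)\log N,\ cw\big)$-cover of the laws $\nu_a(S)$.

(c) The laws $\nu_a(S)$ form a $(\log K,\,w)$-cover of themselves.

*Proof.* (a) For each $i\in I$ and each value $x_D$, hold $D$ at $x_D$ and solve the other equations under action $a$ and noise $\xi^i$. The results form a table with one row per pair $(i,x_D)$ and one column per observed vertex outside $D$. The table determines $Q_a^\omega$, so we count tables.

The *view* of a target $C$ in a row is the tuple of values of its parents other than $A$, noise included. Choose $(L,R)$ separating $C$ from $D$ with $n(L)n(R)\le\tau$. Walk backwards from $C$, stopping at $L$.

No vertex of $D\setminus L$ is reached, since its private noise would be the root of an unblocked trek. Hence the noise roots reached form a set $J\subseteq\mathcal U$. Every root in $\{A\}\cup J$ has an unblocked left path, so $R$ blocks all its right paths. This gives $w(J)\le n(R)$.

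For fixed $a$, the view is a function of the values on $L$ and of $\lambda_J(i)$. The number of distinct views in one table is therefore at most
$$n(L)\,|\lambda_J(I)|\le c\,n(L)n(R)/w\le c\,\tau/w.$$

Fill in the columns in topological order. The column of a non-target is determined by the earlier columns. For a target, the earlier columns determine the view in every row, and its own column is a function of the view. This leaves at most $n_C^{c\tau/w}$ choices. Multiplying over targets proves (a).

(b) Unbiasedness follows from (2), and the count follows from (a). It remains to bound second moments.

Fix $J\subseteq\mathcal U$ and a set $R$ attaining $w(J)$. Walking backwards from $\bar D$ and stopping at $R$ reaches neither $A$ nor $J$. Thus $S=F_J(X_R,\xi_{-J})$, where $X_R$ is the value on $R$, $\xi_{-J}$ is all the noise outside $J$, and $F_J$ does not depend on $a$. Since $\xi_{-J}$ is independent of $\xi_J$,
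$$\mathbb P_a(S=s\mid\xi_J)\le\rho_J(s):=\sum_{x_R}\mathbb P\big(F_J(x_R,\xi_{-J})=s\big),\qquad\sum_s\rho_J(s)=w(J).\tag{3}$$

The probability $\nu_a^\omega(S=s)$ is the average over $i$ of $\mathbb P_a(S=s\mid\xi_{\mathcal U}=\xi^i)$. Expand its square as an average over pairs $(i,i')$. Suppose the labels of $i$ and $i'$ agree exactly on $J$. Then $\xi^i$ and $\xi^{i'}$ share their $J$-coordinates and are otherwise independent. The expected contribution of the pair is
$$\mathbb E\big[\mathbb P_a(S=s\mid\xi_J)^2\big]\le\rho_J(s)\,\nu_a(S=s).$$
By Lemma 8, the fraction of such pairs is at most $1/|\lambda_J(I)|$. So the weights $\rho=\sum_J\rho_J/|\lambda_J(I)|$ satisfy the second-moment condition. Their total is at most $\sum_Jw(J)/|\lambda_J(I)|\le cw$.

(c) Use (3) with $J=\emptyset$. ∎

**Proof of Theorem 2(a).** If $d_{D_Y}=K$, use an ordinary minimax bandit algorithm. Otherwise $D_Y$ contains no target, and the environment is conditionally benign for $S_Y$. Choose any model with the given marginals, and apply Theorem 7 to the better of the two covers in Proposition 9. Since $w\le\tau$, this cover satisfies
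$$\Lambda(H+\log2T)\le c\min\{w\log_2K,\tau\}\log(NT).\qquad∎$$

### 7.4 Unknown marginals: proof of Theorem 2(b)

If $d_*=K$, again use an ordinary algorithm. Otherwise we supply a routine for Lemma 4. It fits a rough model with $k/2$ rounds and makes a one-step correction with the other $k/2$.

Put $\ell=\log(4mNT)$ and $d_{\rm H}(P,P')=\|\sqrt P-\sqrt{P'}\|_2$. Below, $v$ ranges over non-targets.

**Step 1: a rough model.** By (1), $\nu_a=\pi_aQ$, where $\pi_a$ is the known product of the rules and $Q$ does not depend on $a$. Lemma 5 with $\rho\equiv1$ gives $p^0$ on $U$ with $\pi_a\le N\pi_{p^0}$ for all $a\in U$. Play $p^0$ for $k/2$ rounds, and let $\hat\nu$ be the empirical law of the observations.

Apply Chernoff's bound to each of the $N$ cells, using $\mathrm{KL}\ge d_{\rm H}^2$. This gives $d_{\rm H}^2(\hat\nu,\nu_{p^0})\le2N\ell/k$, except with probability $2Ne^{-\ell}$. Assume this event.

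Choose any model $\nu^0_a=\pi_aQ^0$ for $G$ that satisfies the same inequality. Since $d_{\rm H}^2(\nu_a,\nu_a^0)=\sum_x\pi_a(\sqrt Q-\sqrt{Q^0})^2$,
$$d_{\rm H}^2(\nu_a,\nu_a^0)\le h^2:=8N^2\ell/k\tag{4}$$
for every $a\in U$, and for every mixture of such actions.

**Step 2: linearization.** Let $\kappa_v^0$ and $\mu^0_a$ be the kernels and means of $\nu^0$, and let $q_{a,v}=\nu_a^0(S_v)$. Define
$$\Gamma_{a,v}(s,z)=\sum_{x:\ S_v=s,\ x_v=z}x_Y\prod_{u\in\mathsf V\setminus\{v\}}\kappa_u^0.$$
We claim that, for $a\in U$,
$$\Big|\mu_a-\mu_a^0-\sum_v\sum_{s,z}(\kappa_v-\kappa_v^0)(z\mid s)\,\Gamma_{a,v}(s,z)\Big|\le4mh^2.\tag{5}$$

Let $V_v(x_{\le v})\in[0,1]$ be the expected reward when later variables follow the kernels of $\nu_a^0$. Telescoping gives
$$\mu_a-\mu_a^0=\sum_v\sum_{x_{\le v}}\nu_a(x_{<v})\,(\kappa_v-\kappa_v^0)\,V_v.$$
Replacing $\nu_a(x_{<v})$ by $\nu_a^0(x_{<v})$ produces the sum in (5).

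To bound the change, let $P,P^0$ be these two laws of $x_{<v}$, and let $e(x_{<v})=d_{\rm H}(\kappa_v,\kappa_v^0)$. By (4),
$$\|\sqrt{P^0}\,e\|_2=d_{\rm H}(P^0\kappa_v,P^0\kappa_v^0)\le d_{\rm H}(P^0,P)+d_{\rm H}(P\kappa_v,P^0\kappa_v^0)\le2h.$$
Symmetrically, $\|\sqrt P\,e\|_2\le2h$. Total variation is at most $d_{\rm H}$, so the change for vertex $v$ is at most $\sum|P-P^0|\,e$. By Cauchy–Schwarz, this is at most $h(2h+2h)$. This proves (5).

**Step 3: the correction.** For each $v$, apply Proposition 9 to $\nu^0$, the district $D$ of $v$, and $S_v$. The better of its two covers satisfies
$$\Lambda_v(H_v+\ell)\le c\,d_*\ell.\tag{6}$$
Let $p_v$ be the design from Lemma 5 for $(q_{a,v})_{a\in U}$ and the weights of this cover. Let $p$ be the average of $p^0$ and the $p_v$, which is an average of at most $m$ designs. Play $p$ for $k/2$ rounds.

Call $s$ *common* for $v$ if $q_{p,v}(s)\ge16h^2$. By (4), its true probability is then at least $\frac9{16}q_{p,v}(s)$. By Chernoff's bound, it occurs at least $k_v(s)=\lceil kq_{p,v}(s)/8\rceil$ times, except with probability $e^{-\ell}$.

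For common $s$, let $\hat\kappa_v(\cdot\mid s)$ be the empirical law of $X_v$ in the first $k_v(s)$ of these occurrences. For other $s$, set $\hat\kappa_v=\kappa_v^0$. Return
$$\hat\mu_a=\mu_a^0+\sum_v\sum_{s,z}(\hat\kappa_v-\kappa_v^0)(z\mid s)\,\Gamma_{a,v}(s,z).$$
If a required model or sample is unavailable, finish the $k$ rounds within $U$ and return arbitrary estimates.

**Step 4: the error.** By (5), it remains to bound $\sum_{s,z}(\hat\kappa_v-\kappa_v)\Gamma_{a,v}$ for each $v$, uniformly over $a\in U$.

In $\Gamma_{a,v}$, the kernels outside $D$ multiply to $Q_a^0[\mathsf V\setminus D]$. Replace this factor by $Q_a^\omega$ to obtain $\Gamma_{a,v}^\omega$. For the cover in Proposition 9(c), make no replacement. In both cases,
$$\mathbb E_\omega\Gamma_{a,v}^\omega=\Gamma_{a,v},\qquad0\le\Gamma_{a,v}^\omega(s,z)\le q_{a,v}^\omega(s).$$
The identity is (2). For the inequality, bound $x_Y$ by one and sum out the variables after $v$ in reverse order. For each $\omega$, there are at most $e^{H_v}$ distinct pairs $(\Gamma_{a,v}^\omega,q_{a,v}^\omega)$.

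Since $q_{a,v}\le mNq_{p,v}$, the values $s$ that are not common contribute at most $16mN^2h^2$.

For the common values, put
$$\mathcal E(\Gamma)=\sum_{s\text{ common}}\sum_z(\hat\kappa_v-\kappa_v)(z\mid s)\,\Gamma(s,z).$$
Condition on the first $k/2$ rounds and on the values of $S_v$ in the remaining rounds. The values of $X_v$ in those rounds are then independent, with laws $\kappa_v(\cdot\mid S_v)$. By Hoeffding's lemma, $\mathcal E(\Gamma_{a,v}^\omega)$ is centred and sub-Gaussian, with variance proxy
$$(\sigma_a^\omega)^2=\frac2k\sum_s\frac{q_{a,v}^\omega(s)^2}{q_{p,v}(s)},\qquad\mathbb E_\omega(\sigma_a^\omega)^2\le\frac{2m\Lambda_v}{k}.$$

Let $\Xi_\omega=\max_{a\in U}|\mathcal E(\Gamma_{a,v}^\omega)|/\sigma_a^\omega$. The sub-Gaussian bound gives $\mathbb E\exp(\Xi_\omega^2/4)\le\sqrt2\,e^{H_v}$. By Jensen's and Markov's inequalities, $\mathbb E_\omega\Xi_\omega^2\le4(H_v+\ell+1)$, except with probability $e^{-\ell}$. Cauchy–Schwarz and (6) then give, for all $a\in U$,
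$$|\mathcal E(\Gamma_{a,v})|\le\mathbb E_\omega[\Xi_\omega\sigma_a^\omega]\le c\sqrt{d_*\ell/k}.$$

The total failure probability is at most $(2N+mN+m)e^{-\ell}\le1/T$. The total error is at most $c\sqrt{d_*\ell/k}+cN^4\ell/k$. Lemma 4 completes the proof. ∎

## 8. Why can no player do better?

We first bound a problem that involves no diagram. We then build that problem inside $G$.

### 8.1 Choosing a group and a rule

In the *$(M,W)$-problem*, an action is a group $g\in[M]$ together with a rule $f:[W]\to\{\pm1\}$. After acting, the player sees a uniform covariate $j\in[W]$ and a sign $\sigma$ with conditional mean $\theta(g,j)$. The reward is $(1+f(j)\sigma)/2$. There are $M2^W$ actions.

**Lemma 10.** If $T\ge MW$, every algorithm has regret $\Omega\big(\sqrt{MWT}/\log^2(2MW)\big)$ for some $\theta$ with $\|\theta\|_\infty\le\sqrt{MW/T}$.

The value of a group is determined by the $\ell_1$ norm of $\theta(g,\cdot)$. We hide this norm by moment matching, following Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011).

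*Proof.* **Few groups.** Suppose $M<8$. Let $\theta(g,j)=\pm\varepsilon$, with independent fair signs for each $j$ that are shared by all groups, and $\varepsilon=\sqrt{W/(6T)}$.

Flipping one sign changes the law of the history by KL divergence at most $3T\varepsilon^2/W=1/2$. By Pinsker's inequality, in every round each $f(j)$ is wrong with probability at least $1/4$. The expected regret is at least $T\varepsilon/4$.

**Many groups.** Suppose $M\ge8$, and put $k=\lfloor4T/M\rfloor\le T/2$. Each group has a stream of pairs $(j,\sigma)$, and playing the group reveals its next pair.

Draw the rows $\theta(g,\cdot)$ independently, each from a *null* prior or a *special* prior. Suppose these priors have two properties:

- (i) The two laws of the first $k$ pairs of a stream are within total variation $1/8$.
- (ii) When exactly one group is special, with probability at least $7/8$ all actions outside it have gap at least $\gamma$.

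When all groups are null, some group $g$ is played more than $k$ times with probability at most $1/4$. This event depends on stream $g$ only through its first $k$ pairs. When $g$ is made special, the event therefore has probability at most $3/8$. By (ii), the expected regret is then at least $\frac12\cdot\frac T2\cdot\gamma$.

We use two pairs of priors.

*Constant rows.* Let the null row be $0$ and the special row be $\varepsilon=\sqrt{M/(128T)}$. The KL divergence on $k$ pairs is at most $k\varepsilon^2\le1/32$, which gives (i). Property (ii) holds with $\gamma=\varepsilon/2$, so the regret is $\Omega(\sqrt{MT})$.

Put $b=\lceil\log_4(16W)\rceil$. The bound just proved suffices when $W<32b^3\log(16M)$. Assume the opposite from now on.

*Moment-matched rows.* Put $\varepsilon=\sqrt{MW/(16T)}$. Give the row independent entries $\varepsilon\zeta$, where $\zeta=(X-b)/b$ and $X$ is $\mathrm{Bin}(2b,1/2)$ conditioned on its parity. The two parities give the two priors.

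The finite difference $\sum_x(-1)^x\binom{2b}x\varphi(x)$ vanishes for polynomials $\varphi$ of degree less than $2b$. So the two laws of $\zeta$ share those moments.

For $\varphi(x)=|x-b|$, the second difference is $2$ at one point and zero elsewhere. The sum then has absolute value $2\binom{2b-2}{b-1}$. Hence the two values of $\mathbb E|\zeta|$ differ by
$$\eta=\frac1b\binom{2b-2}{b-1}4^{-(b-1)}\ge\frac1{2b^{3/2}}.$$
Let the special prior be the one with the larger value.

To check (i), condition on the covariates. Suppose a covariate appears $r$ times. Relative to fair signs, the density of its signs is $\sum_{E\subseteq[r]}\varepsilon^{|E|}\,\mathbb E[\zeta^{|E|}]\prod_{i\in E}\sigma_i$. By Parseval's identity, the two laws are within total variation
$$\Big(\sum_{i\ge2b}\binom ri\varepsilon^{2i}\Big)^{1/2}.$$
We have $\mathbb E\binom ri\le(k/W)^i$ and $k\varepsilon^2/W\le1/4$. The expectation of the last display is thus at most $2\cdot4^{-b}$. Summing over the $W$ covariates gives (i).

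To check (ii), note that the best mean in a group is $\frac12+\frac\varepsilon2\cdot\frac1W\sum_j|\zeta_j|$. By Hoeffding's inequality, all $M$ averages are within $\eta/4$ of their means, except with probability $2Me^{-W\eta^2/8}\le1/8$. So (ii) holds with $\gamma=\varepsilon\eta/4$, and the regret is $\Omega(\sqrt{MWT}/b^{3/2})$. ∎

### 8.2 Proof of Theorem 1

Fix a district $D$ with no target, and a target $C$ attaining $\tau=\tau_D$. Write $w=w_D$. Each observed vertex will carry one bit and $b_v=\lfloor\log_3(n_v/2)\rfloor$ symbols of $\mathbb F_3$. These fit in its alphabet, and $n_v/6<3^{b_v}\le n_v/2$.

**Step 1: pack treks.** Build a flow network with source $C$ and sink $D$. It runs backwards along the edges of $G$ from $C$ to the roots. It then runs forwards from the roots to $D$, through second copies of the observed vertices outside $D$. Each interior copy of $v$ has capacity $b_v$. Roots and arcs have unlimited capacity. Source-to-sink paths are exactly the treks.

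First send a maximum flow through the arc from $C$ to $A$, and call its value $e$. Then augment to an integral maximum flow, of value $e+r$. Simple augmenting paths never reduce the flow on an arc leaving the source, and at most $e$ units can pass through $A$. So the flow decomposes into $e$ treks rooted at $A$ and $r$ treks rooted at noise. By max-flow min-cut,
$$w/c\le3^e\le w,\qquad\tau/c\le3^{e+r}\le\tau.\tag{7}$$

**Step 2: share a covariate.** Let $A$ hold a group $g\in\mathbb F_3^e$ and a rule $f:\mathbb F_3^r\to\{\pm1\}$. Place one independent uniform symbol at the root of each of the $r$ noise-rooted treks. Together these symbols form the covariate $j\in\mathbb F_3^r$. Each symbol at an observed vertex is a linear combination of the symbols at its parents.

By the capacity constraints, we can assign distinct symbols to the left paths through each vertex, and separately to the right paths. This gives two linked minors:

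- one from $j$ to $r$ symbols read by $C$;
- one from $(g,j)$ to a vector $X$ of $e+r$ symbols, each read by some vertex of $D$.

Left and right paths may compete for the same symbols. Lemma 6 nevertheless makes both minors nonzero over $\mathbb F_3$. Then $C$, which knows $g$, can recover $j$. Also, $X$ is an invertible function of $(g,j)$.

**Step 3: generate the sign within $D$.** Put $\alpha=3^{-(e+r)(|D|-1)}$, and take any $\theta$ with $\|\theta\|_\infty\le\alpha$. Regard $\theta$ as a function of $X$.

Choose a vertex $v_0\in D$ and a spanning tree of $D$ whose edges join vertices with a common noise parent. For each tree edge, put an independent fair *key* bit and an independent uniform *guess* of $X$ in that noise.

A vertex $v\in D$ *accepts* if all guesses on its tree edges are equal and agree with the coordinates of $X$ that it reads. It then draws a private bit $\delta_v$ as follows.

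- If $v$ does not accept, $\delta_v$ is fair.
- If $v\ne v_0$ accepts, $\delta_v=0$.
- If $v_0$ accepts, $(-1)^{\delta_{v_0}}$ has mean $\theta(\text{its guess})/\alpha$.

When $|D|=1$, the vertex $v_0$ reads all of $X$, always accepts, and uses $X$ as its guess.

All vertices accept exactly when every guess equals $X$, which has probability $\alpha$. In every other case some $\delta_v$ is fair. Hence $\sigma=(-1)^{\sum_v\delta_v}$ has conditional mean $\theta(g,j)$.

**Step 4: carry the sign to the reward.** We use a parity construction of the kind introduced for non-identifiability by Shpitser and Pearl (2006). Define bits $\eta_v$ as follows.

- For $v\in D$, $\eta_v$ is the sum modulo 2 of $\delta_v$ and the keys at $v$.
- For the target $C$, $(-1)^{\eta_C}=f(j)$.
- For all other vertices, $\eta_v=0$.

Every observed vertex other than $Y$ picks one of its children. This gives a tree directed towards $Y$. The bit carried by $v$ is the sum modulo 2 of $\eta_v$ and the bits of the vertices that picked $v$. Set $Y=1$ exactly when this sum is zero at $Y$. Each key enters twice, so
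$$Y=\frac{1+f(j)\sigma}2.$$

Given $j$ and the $\delta_v$, the keys make $(\eta_v)_{v\in D}$ uniform among vectors with the parity of $\sum_v\delta_v$. So the whole observation can be simulated from $(g,f,j,\sigma)$ without knowing $\theta$.

The side information does not reveal $\theta$ either. The equations of the targets do not involve it. If $Y\in D$, the bits $(\eta_v)_{v\in D\setminus\{Y\}}$ are fair and independent given $j$, and the context bits do not involve $\eta_Y$. In that case the marginals of $Z$ do not depend on $\theta$.

An algorithm for either part of Theorem 1 therefore yields an algorithm with the same regret for the $(3^e,3^r)$-problem with $\|\theta\|_\infty\le\alpha$.

**Step 5: use exactly $K$ actions.** Keep $M=\min\{3^e,\lfloor K/2\rfloor\}$ groups. Let $W$ be the largest power of 3 not exceeding $\min\{3^r,\log_2(K/M)\}$. Let $f$ and $\theta$ depend only on the first $\log_3W$ coordinates of $j$. This leaves $M2^W\le K$ actions, which we pad with duplicates.

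We have $MW\le d_D$. In the other direction, one of three cases holds:

- $M=\lfloor K/2\rfloor$, so $MW\ge K/3$;
- $MW=3^{e+r}$, so $MW\ge\tau/c$ by (7);
- $M=3^e$ and $3W>\log_2(K/M)$, so $MW\ge w\log_2K/(c\log N)$.

Thus $MW\ge d_D/(c\log N)$.

Finally, $T\ge T_D$ gives $T\ge MW$ and $\sqrt{MW/T}\le\tau^{-(|D|-1)}\le\alpha$. Lemma 10 applies, and $MW\le N^2$. This proves part (b), and part (a) when $D_Y$ contains no target.

**When $D_Y$ contains a target $C$.** Take $D=D_Y$, and use only the keys and bits. Set $\eta_v=0$ outside $D$. Set $\delta_v=0$ for $v\ne C$, and give $(-1)^{\delta_C}$ mean $2\mu_a-1$. Then $Y$ is Bernoulli with any prescribed mean $\mu_a$. The context is independent of $Y$, and its law depends on neither $a$ nor the means. The classical $\Omega(\sqrt{KT})$ bound for $T\ge K$ applies. ∎

**Proof of Corollary 3.** Suppose $D_Y$ contains a target. In the last construction, no subvector of $Z$ makes the environment conditionally benign when the means differ. So no observed d-separator exists. Taking $K=T$ gives linear regret.

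Otherwise $S_Y$ is a d-separator. Indeed, the other members of the district of a childless vertex, together with the parents of that district, separate the vertex from all remaining non-hidden vertices (Richardson, 2003). Apply Theorems 1(a) and 2(a), noting that $d_{D_Y}\le\tau$, with equality for large $K$. ∎

## 9. Conclusions

- With known marginals, d-separation decides whether regret can be sublinear uniformly in the number of actions. At large horizons, trek separation gives the rate.
- With known rules and unknown marginals, the same formula applies at polynomially large horizons, and the hardest district sets the rate.
- The lower bounds choose the action set. A particular set, such as the set of all rules, may be easier.
- We have not determined the rate at short horizons when the reward is confounded or the marginals are unknown. We have also not determined the sharp dependence on the size of the diagram.
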